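\documentclass[reqno,12pt,letterpaper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}

\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{The cost of exponential stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the order of the least control energy with which any causal feedback can steer a linear plant, at a prescribed exponential rate, to the minimum of an unknown strongly convex potential acting on it. As the curvature bound $L$ grows, this energy stays bounded exactly up to the rates attainable with the Popov criterion, or with the circle criterion if the potential depends on time. Beyond those rates it grows like $L^{n-3/2}$ and $L^{2n-1}$ respectively, where $n$ is the relative degree of the plant.
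\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Let a unit mass move in an $m$-strongly convex potential $f$ under a control force $v$:
\begin{equation} \label{eq:mass}
\ddot q = -\nabla f(q) + v.
\end{equation}
The controller knows neither $f$ nor its minimizer $q_\star$. Using an exponential version of Popov's criterion, Gannot \cite[Theorem 1]{Gan} showed that the friction $v=-3r\dot q$ with $r=\sqrt{m/2}$ brings $q$ to $q_\star$ at the rate $r$, however large the curvature of $f$ may be; see also \cite{ADR}. Although quadratic potentials allow every rate below $\sqrt m$, no other constant friction does better on general smooth potentials \cite{PT}. On the other hand, Hessian damping makes arbitrarily large rates possible \cite[Theorem 5]{Gan}. It is therefore unclear whether $\sqrt{m/2}$ has any meaning outside of one particular equation.

We show that it is a limit on feedback as such. Let $L$ be an upper bound for the curvature of $f$. Rates $r\leq\sqrt{m/2}$ can be guaranteed with a control energy $\int|v|^2\,dt$ that is bounded independently of $L$. For every larger rate, the least energy is of order $\sqrt L$. The minimum is taken over all causal feedback laws, which may be nonlinear and adaptive, and may have unlimited memory and computing power. Hessian damping attains the optimal order. This is one case of a classification that covers plants of any relative degree, and both time-independent and time-dependent potentials.

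Limits that apply to all feedback laws have been studied for scalar discrete-time systems by Xie and Guo \cite{XG}. In optimization, such limits are classical when the resource is the number of gradient evaluations \cite{NY}, and the exact value for strongly convex functions was found by Drori and Taylor \cite{DT}. In continuous time, infinitely many gradients are seen in each time interval and rates can be changed by rescaling time. The approaches of \cite{MJ,USM} deal with this by restricting to differential equations that are normalized through their linearizations. Here the plant fixes the unit of time, and instead of restricting the controller we measure what it spends.

\subsection{Main results} \label{subsect:results}

Consider the controlled Lur'e system
\begin{equation} \label{eq:plant}
\dot x = Ax + B\bigl(v-\nabla f(t,q)\bigr), \quad q = Cx, \quad x(0)=0,
\end{equation}
where $q,v\in\RR^d$ and the linear block consists of $d$ copies of a real scalar plant with transfer function
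\[
H(s) = C(sI-A)^{-1}B = \beta s^{-n} + O(s^{-n-1}), \quad \beta\neq0, \quad n\geq1.
\]
We assume that $H$ has a pole at the origin, so that the plant can rest at any position, and that its zeros lie in the open left half-plane. These two assumptions are only used for upper bounds. The point mass \eqref{eq:mass} corresponds to $H(s)=s^{-2}$.

Fix $m>0$. Let $\PP_L$ be the set of $m$-strongly convex functions $f:\RR^d\to\RR$ with $L$-Lipschitz gradient, where $d$ is arbitrary. Let $\PP_L'$ be the set of functions $f(t,q)$ such that $f(t,\cdot)\in\PP_L$ for all $t\geq0$, and $\nabla f=\nabla_q f$ is continuous apart from jumps at finitely many times. For such $f$ and $v\in L^2_\loc$, the system \eqref{eq:plant} has a unique global solution.

\begin{defi} \label{defi:law}
A \emph{feedback law} on $\PP_L$ (or $\PP'_L$) assigns to each $f$ in that set an input $v_f\in L^2_\loc([0,\infty);\RR^d)$, with resulting output $q_f$, subject to the following condition. If $f(s,\cdot)$ and $\tilde f(s,\cdot)$ agree near $q_f(s)$ for every $s<t$, then $v_f=v_{\tilde f}$ a.e.\ on $[0,t]$.
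\end{defi}

In that case $q_f=q_{\tilde f}$ on $[0,t]$ as well. Thus a law may use in any deterministic way the parameters of the problem and the entire past of $x$, of $f(q)$, and of any derivatives of $f$ at $q$.

Call $f$ \emph{admissible} if the minimizer $q_\star$ of $f(t,\cdot)$ is independent of $t$ and
\[
f(0,0)-f(0,q_\star)\leq m/2.
\]
This fixes the unit of length and implies $|q_\star|\leq1$. Given $r>0$ and $c\geq2$, we require
\begin{equation} \label{eq:goal}
|q_f(t)-q_\star|\leq c\,e^{-rt} \quad\text{for all $t\geq0$ and all admissible $f$}.
\end{equation}
The \emph{cost} of the rate $r$ is
\[
J(r,L)=\inf\ \sup_{f\text{ admissible}}\ \int_0^\infty|v_f(t)|^2\,dt,
\]
where the infimum is over feedback laws on $\PP_L$ satisfying \eqref{eq:goal}. Define $J'(r,L)$ in the same way using $\PP_L'$.

\begin{theo} \label{theo:static}
If $n=1$, or if $n=2$ and $2r^2\leq m\beta$, then $J(r,L)$ is bounded as $L\to\infty$. In all other cases,
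\[
J(r,L)\asymp L^{n-3/2}.
\]
\end{theo}

For the point mass, it follows that no actuator whose peak force is bounded independently of $L$ can improve on $\sqrt{m/2}$, since the proof gives the lower bound on a fixed time interval. When the potential depends on time, the critical relative degree drops from two to one.

\begin{theo} \label{theo:timedependent}
If $n=1$ and $r\leq m\beta$, then $J'(r,L)$ is bounded as $L\to\infty$. In all other cases,
\[
J'(r,L)\asymp L^{2n-1}.
\]
\end{theo}

These thresholds are the limits of the two frequency criteria in \cite{Gan}. To see why, apply a linear controller that preserves $n$, $\beta$, and the pole at the origin, and absorb $(m/2)|q-q_\star|^2$ into the linear block. The resulting transfer function satisfies $H_{\rm cl}(0)=1/m$. In an infinite sector, the circle criterion asks that $\Phi=H_{\rm cl}$ be positive real for $\Re s>-r$, and the Popov criterion asks this of $\Phi=(s+\alpha)H_{\rm cl}$ for some $\alpha\geq2r$. When $\Phi\sim\beta/s$, the Herglotz representation gives $\Phi(0)\leq\beta/r$, which leads to $r\leq m\beta$ and $2r^2\leq m\beta$ respectively. This computation is not used below, since it only concerns linear controllers and particular Lyapunov functions.

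For the point mass we can also locate the transition exactly at every finite time. Set
\[
R(x)=\frac{1}{\cosh x+\sqrt2\,\sinh x}.
\]
Let $J_T(\rho,L)$ be defined like $J(r,L)$, but with \eqref{eq:goal} replaced by $|q_f(T)-q_\star|\leq\rho$ and the energy integrated over $[0,T]$.

\begin{theo} \label{theo:horizon}
Let $H(s)=s^{-2}$ and $T>0$, and set $\rho_\star=R(T\sqrt{m/2})$. If $\rho>\rho_\star$, then $J_T(\rho,L)$ is bounded as $L\to\infty$. If $0<\rho<\rho_\star$, then $J_T(\rho,L)\asymp L^{1/2}$.
\end{theo}

The lower bounds are proved in \S\ref{sect:lower}. The potentials used there reveal one new direction at a time. They are adapted from the functions of Drori and Taylor \cite{DT}, and the directions are chosen by a resisting oracle as in \cite{NY}; smoothing and nearly orthogonal directions are used for similar purposes in \cite{GN,WS}. The new step is to show that the plant must travel a definite distance to see each direction, and to compare that distance with what the force of the potential achieves unaided. The controller pays for the difference. Matching feedback laws are given in \S\ref{sect:upper}.

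As is usual for bounds that are uniform in the dimension, the worst potentials have a dimension that grows with $L$. Our proofs use $d=O(L^n)$ for $\PP_L$ and $d=O(L^{2n})$ for $\PP_L'$. We do not determine the cost in a fixed dimension.

\subsection{Notation}

We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$. Implied constants may depend on the plant and on fixed parameters such as $m,r,c,T,\rho$, but not on $L$, $d$, $f$, or the feedback law. Also, $h_+=\max(h,0)$. For $f\in\PP_L$ we use without comment the standard inequalities of \cite[\S2.1]{Nes}, in particular
\[
\langle\nabla f(x)-\nabla f(y),x-y\rangle\geq\max\bigl(m|x-y|^2,\ L^{-1}|\nabla f(x)-\nabla f(y)|^2\bigr).
\]

\section{Lower bounds} \label{sect:lower}

\subsection{Chains}

Let $h(t)=Ce^{(A-mBC)t}B$ be the impulse response of $H/(1+mH)$, so that
\begin{equation} \label{eq:h}
h(t)=\frac{\beta t^{n-1}}{(n-1)!}+O(t^n)\quad\text{as } t\to0.
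\end{equation}
If $f(t,q)=(m/2)|q|^2+\phi(t,q)$, then \eqref{eq:plant} gives
\begin{equation} \label{eq:duhamel}
q(t)=\int_0^t h(t-s)\bigl(v(s)-\nabla\phi(s,q(s))\bigr)\,ds.
\end{equation}

\begin{defi}
A \emph{chain} of length $N$ consists of numbers $\lambda,\eta>0$, a vector $\delta=(\delta_0,\dots,\delta_N)$, and for each $0\leq j<N$ continuous functions
\[
a_j,\,G_j:[0,\infty)\to(0,\infty),\qquad \phi_j,\,\hat\phi_j:[0,\infty)\times\RR^{N+1}\to\RR.
\]
The functions $\phi_j(s,y)$ and $\hat\phi_j(s,y)$ are convex in $y=(y_0,\dots,y_N)$, with gradients that are jointly continuous and $\lambda^{-1}$-Lipschitz in $y$. We require the following for all $j$ and $s$.
\begin{enumerate} \itemsep6pt
\item[(C1)] $\phi_j$ does not depend on $y_{j+1},\dots,y_N$, and $0\leq-\partial_{y_j}\phi_j(s,y)\leq G_j(s)$.
\item[(C2)] $\hat\phi_j(s,\cdot)=\phi_j(s,\cdot)$ on a neighborhood of
\[
Z_j(s)=\{y:\ y_j\leq a_j(s),\ |y_i|\leq\eta\text{ for } i>j\}.
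\]
\item[(C3)] $(m/2)|y|^2+\hat\phi_j(s,y)$ is minimized at $y=\delta$. When $j=s=0$, its value at $y=0$ exceeds its minimum by at most $m/2$.
\end{enumerate}
The chain is \emph{static} if nothing depends on $s$, all the $\hat\phi_j$ equal one function $\hat\phi$, and $\phi_0\leq\dots\leq\phi_{N-1}\leq\hat\phi$.
\end{defi}

During the $j$th stage the true potential is built from $\hat\phi_j$, but the controller only sees $\phi_j$ until it crosses the barrier $y_j=a_j$. The hypothesis \eqref{eq:timing} below says that for a time $\tau$, the force of the potential alone leaves the plant at least $\sigma$ short of this barrier.

\begin{prop} \label{prop:chain}
Let $T>0$, and consider a chain with $m+\lambda^{-1}\leq L$. Suppose that $\tau>T/N$ and $\sigma\geq2\eta$ satisfy
\begin{equation} \label{eq:timing}
\int_0^s h_+(s-s')\,G_j(s')\,ds'\leq a_j(s)-\sigma \quad\text{for } 0\leq s\leq\tau,\ 0\leq j<N.
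\end{equation}
Then for every feedback law on $\PP'_L$ there is an admissible $f$ such that
\[
|q_f(T)-q_\star|\geq\delta_N-\eta
\qquad\text{or}\qquad
\int_0^T|v_f|^2\,dt\geq E:=\frac{(N-T/\tau)\,\sigma^2}{4\int_0^\tau h^2\,dt}.
\]
If the chain is static, the same holds for feedback laws on $\PP_L$, with $f\in\PP_L$.
\end{prop}

\begin{proof}
Fix $d\geq N+\eta^{-2}E\int_0^Th^2\,dt$. We construct orthonormal vectors $e_0,\dots,e_N\in\RR^d$ and times $0=t_0\leq\dots\leq t_N\leq T$, writing $y_i=\langle q,e_i\rangle$. The vector $e_0$ is arbitrary.

Suppose that $e_0,\dots,e_j$ and $t_0,\dots,t_j$ have been chosen, where $j<N$. For a law on $\PP'_L$, define
\begin{equation} \label{eq:visible}
f^j(t,q)=(m/2)|q|^2+\phi_k(t-t_k,y),
\end{equation}
where $k\leq j$ is the largest index with $t_k\leq t$. In the static case define instead $f^j(q)=(m/2)|q|^2+\phi_j(y)$. By (C1), these definitions only involve $e_0,\dots,e_j$. Let $(v^j,q^j)$ be the response of the law to $f^j$. We will show inductively that
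\begin{equation} \label{eq:consistent}
(v^j,q^j)=(v^{j-1},q^{j-1})\quad\text{on }[0,t_j].
\end{equation}
Let $t_{j+1}$ be the first time $t\geq t_j$ at which one of the following holds:
\begin{equation} \label{eq:stop}
\langle q^j(t),e_j\rangle\geq a_j(t-t_j),\qquad t\geq T,\qquad \int_0^t|v^j|^2\,ds\geq E.
\end{equation}
By \eqref{eq:consistent} and induction, $\int_0^{t_{j+1}}|v^j|^2\,dt\leq E$. The orthogonal complement of $e_0,\dots,e_j$ has dimension at least $d-N$. Averaging over an orthonormal basis, we find a unit vector $e_{j+1}$ in it with
\begin{equation} \label{eq:hidden}
\int_0^Th^2\,dt\cdot\int_0^{t_{j+1}}\langle v^j,e_{j+1}\rangle^2\,dt\leq\eta^2.
\end{equation}
Since $\nabla f^j-mq$ is orthogonal to $e_{j+1}$, it follows from \eqref{eq:duhamel} and Cauchy--Schwarz that $|\langle q^j(t),e_{j+1}\rangle|\leq\eta$ for $t\leq t_{j+1}$. Together with the earlier steps and \eqref{eq:consistent}, this shows that the coordinates of $q^j(t)$ satisfy
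\begin{equation} \label{eq:inZ}
(y_0,\dots,y_{j+1},0,\dots,0)\in Z_k(t-t_k)\quad\text{for } t\in[t_k,t_{k+1}),\ k\leq j.
\end{equation}

If $j+1<N$, we must verify \eqref{eq:consistent} for $j+1$. For \eqref{eq:visible} this follows from Definition \ref{defi:law}, because $f^{j+1}=f^j$ before time $t_{j+1}$. In the static case, (C2) and the inequalities $\phi_k\leq\phi_j\leq\phi_{j+1}\leq\hat\phi$ show that $\phi_j=\phi_{j+1}$ near the point \eqref{eq:inZ}. Neither function depends on the coordinates that were set to zero. Hence $f^{j+1}=f^j$ near $q^j(t)$ for all $t<t_{j+1}$, and Definition \ref{defi:law} applies again.

After $N$ steps, define $f$ by \eqref{eq:visible} with $j=N-1$ and with $\hat\phi_k$ in place of $\phi_k$. It is independent of $t$ in the static case. Since $t_1>0$, (C3) shows that $f$ is admissible, with $q_\star=\sum_i\delta_ie_i$. Put $(v,q)=(v^{N-1},q^{N-1})$. By \eqref{eq:inZ} and (C2), for $t\in[t_k,t_{k+1})$ both $f$ and $f^{N-1}$ agree near $q(t)$ with $(m/2)|q|^2+\phi_k(t-t_k,y)$. Therefore $(v_f,q_f)=(v,q)$ on $[0,t_N]$.

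If $t_N=T$, then $|q_f(T)-q_\star|\geq\delta_N-|\langle q(T),e_N\rangle|\geq\delta_N-\eta$, and we are done. We are also done if some stage ends with the third condition in \eqref{eq:stop}. It remains to consider the case where every stage ends with the first condition. At least $N-T/\tau$ of the stages have length $s=t_{j+1}-t_j<\tau$. For such a stage, take the $e_j$ component of \eqref{eq:duhamel} at time $t_{j+1}$. Before time $t_j$ the term $\nabla\phi$ has no such component, so $[0,t_j]$ contributes at most $\eta$ by \eqref{eq:hidden}. Using (C1) and \eqref{eq:timing} on the rest of the interval,
\[
a_j(s)\leq\eta+\Bigl(\int_0^\tau h^2\,dt\Bigr)^{1/2}\Bigl(\int_{t_j}^{t_{j+1}}|v|^2\,dt\Bigr)^{1/2}+a_j(s)-\sigma.
\]
Since $\eta\leq\sigma/2$, this stage uses an energy of at least $\sigma^2/(4\int_0^\tau h^2\,dt)$. Summing over these stages gives at least $E$.
\end{proof}

\subsection{Envelopes of affine functions}

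The Moreau envelope of a finite convex function $\psi$ is
\[
\psi^\lambda(y)=\min_z\Bigl(\psi(z)+\frac{|y-z|^2}{2\lambda}\Bigr).
\]
It is convex with $\lambda^{-1}$-Lipschitz gradient, and it increases with $\psi$. The minimizer $z$ depends continuously on $y$ and is characterized by $(y-z)/\lambda\in\partial\psi(z)$; moreover $\nabla\psi^\lambda(y)=(y-z)/\lambda$ \cite{Mor}.

Given $\delta_0,\dots,\delta_N>0$, set $D_j=\sum_{i\geq j}\delta_i^2$. For $0\leq j\leq N$ and $b\geq0$, define the \emph{piece} of index $j$, height $b$, and slope $G$ by
\begin{equation} \label{eq:piece}
\ell_{j,b}(y)=b-m\sum_{i<j}\delta_iy_i-Gy_j,\qquad G=\frac{b+mD_j}{\delta_j}\geq m\delta_j.
\end{equation}
Note that $\ell_{N,0}(y)=-m\langle\delta,y\rangle$.

\begin{lemm} \label{lemm:pieces}
The following hold.
\begin{enumerate} \itemsep6pt
\item Let $\psi$ be the maximum of $\ell_{N,0}$ and finitely many pieces of height at most $b$. Then $(m/2)|y|^2+\psi^\lambda(y)$ is minimized at $\delta$, and its value at $0$ exceeds its minimum by at most $b+(m/2)(1+\lambda m)D_0$.
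\item Let $\psi$ be the maximum of a piece $\ell_{j,b}$ of slope $G$ and finitely many pieces of smaller index. Then $\psi^\lambda$ does not depend on $y_{j+1},\dots,y_N$, and $0\leq-\partial_{y_j}\psi^\lambda\leq G$. Let $\hat\psi$ be the maximum of $\psi$ and finitely many pieces of index greater than $j$, height at most $\bar b$, and slope at most $\bar G$. If $a\geq0$ and
\begin{equation} \label{eq:gap}
Ga+\lambda G^2+\eta\Bigl(\bar G+m\sum_i\delta_i\Bigr)<b-\bar b,
\end{equation}
then $\hat\psi^\lambda=\psi^\lambda$ near $\{y: y_j\leq a,\ |y_i|\leq\eta\text{ for }i>j\}$.
\end{enumerate}
\end{lemm}

\begin{proof}
(1) At $z=(1+\lambda m)\delta$, every piece satisfies
\[
\ell_{j,b'}(z)-\ell_{N,0}(z)=b'-(1+\lambda m)b'\leq0.
\]
Hence $(\delta-z)/\lambda=-m\delta$ belongs to $\partial\psi(z)$. It follows that $\nabla\psi^\lambda(\delta)=-m\delta$ and $\psi^\lambda(\delta)=-mD_0-\lambda m^2D_0/2$. Finally, $\psi^\lambda(0)\leq\psi(0)\leq b$.

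(2) The gradient $\nabla\psi^\lambda(y)=(y-z)/\lambda$ is a convex combination of the gradients of the pieces of $\psi$. This proves the first assertion, and shows that $z_j\leq y_j+\lambda G$ and $z_i=y_i$ for $i>j$. Suppose that $y$ lies in the stated set, and let $\ell_{k,b'}$ be one of the additional pieces, with slope $G'$. Since $0\leq G-m\delta_j\leq G$, the inequality \eqref{eq:gap} gives
\[
\ell_{k,b'}(z)-\ell_{j,b}(z)=b'-b+(G-m\delta_j)z_j-m\sum_{j<i<k}\delta_iz_i-G'z_k<0.
\]
By continuity this persists for nearby $y$. For all such $y$ we have $\hat\psi(z)=\psi(z)$, and hence $\hat\psi^\lambda(y)\leq\psi^\lambda(y)$. The reverse inequality holds because $\hat\psi\geq\psi$.
\end{proof}

In both constructions below, $\eps\in(0,1)$ is small and fixed, and
\begin{equation} \label{eq:tau}
T'=\frac{T}{(1-\eps)^2},\qquad \tau=\frac{(1-\eps)T'}{N}.
\end{equation}
Then $N-T/\tau=\eps N$, so by \eqref{eq:h} the energy in Proposition \ref{prop:chain} satisfies
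\begin{equation} \label{eq:E}
E\asymp\sigma^2N^{2n}\quad\text{as }N\to\infty.
\end{equation}

\subsection{Time-independent potentials}

\begin{prop} \label{prop:static}
Let $n\geq2$ and $\omega>0$, with $2\omega^2>m\beta$ if $n=2$. Let $T>0$ and $\rho<R(\omega T)$. There is $c_0>0$ such that for all large $L$ and every feedback law on $\PP_L$, some admissible $f$ satisfies
\[
|q_f(T)-q_\star|>\rho\qquad\text{or}\qquad\int_0^T|v_f|^2\,dt\geq c_0L^{n-3/2}.
\]
\end{prop}

\begin{proof}
By \eqref{eq:h}, we have $h_+(t)\leq(2\omega^2/m)t$ for small $t$. Choose $\eps$ so that $(1-\eps)^{1/2}R(\omega T')>\rho$. Let $\kappa=3-2\sqrt2$ and $w_1=e^{-2\omega T'}$. For $t\in[0,T']$, put $w=e^{-2\omega t}$ and
\[
b(t)=\alpha\,\frac{w-w_1}{1+\kappa w},\qquad mD(t)=\alpha\,\frac{w+w_1}{1-\kappa w},
\]
where $\alpha>0$ is chosen so that $b(0)+(m/2)D(0)=(1-\eps)m/2$. With $\alpha_1=\alpha(1+\kappa w_1)$,
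\[
\frac{db}{dw}=\frac{\alpha_1}{(1+\kappa w)^2},\qquad m\frac{dD}{dw}=\frac{\alpha_1}{(1-\kappa w)^2},\qquad b+mD=\frac{2\alpha_1w}{1-\kappa^2w^2}.
\]
Thus $\dot b$ and $\dot D$ are negative on $[0,T']$, and
\begin{equation} \label{eq:speed}
m\,\dot b\,\dot D=\omega^2(b+mD)^2.
\end{equation}
The value of $\kappa$ gives $b(0)+(m/2)D(0)=\alpha(1-\kappa w_1)/(4\kappa)$, and therefore
\[
D(T')=(1-\eps)\frac{4\kappa w_1}{(1-\kappa w_1)^2}=(1-\eps)R(\omega T')^2.
\]

For $0\leq j\leq N$ set $b_j=b(jT'/N)$ and $D_j=D(jT'/N)$. Let $\delta_j=(D_j-D_{j+1})^{1/2}$, where $D_{N+1}=0$. Then $b_N=0$, and $\delta_N>\rho$ is independent of $N$. Let $G_j$ be the slope of $\ell_{j,b_j}$, and define
\[
\phi_j=\bigl(\max_{k\leq j}\ell_{k,b_k}\bigr)^\lambda,\qquad \hat\phi=\phi_N,\qquad a_j=(1-\eps)\frac{b_j-b_{j+1}}{G_j}\quad(j<N).
\]
As $N\to\infty$, uniformly in $j<N$,
\[
b_j-b_{j+1}\asymp N^{-1},\qquad\delta_j\asymp N^{-1/2},\qquad G_j\asymp N^{1/2},\qquad a_j\asymp N^{-3/2}.
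\]
We can therefore choose $\lambda\asymp N^{-2}$ and $\eta\asymp N^{-3/2}$ so that \eqref{eq:gap} holds for every $j<N$, with $(a,b,\bar b,G)=(a_j,b_j,b_{j+1},G_j)$ and $\bar G=\max_kG_k$. For large $N$ we also have $(1+\lambda m)(1-\eps)\leq1$. By Lemma \ref{lemm:pieces}, these data form a static chain.

It remains to check \eqref{eq:timing}. By \eqref{eq:piece} and \eqref{eq:speed}, uniformly in $j<N$,
\[
\frac{b_j-b_{j+1}}{G_j^2}=\frac{(b_j-b_{j+1})(D_j-D_{j+1})}{(b_j+mD_j)^2}=(1+o(1))\,\frac{\omega^2}{m}\Bigl(\frac{T'}{N}\Bigr)^2.
\]
Hence for $s\leq\tau$ and large $N$, using \eqref{eq:tau},
\[
G_j\int_0^sh_+\,dt\leq\frac{\omega^2}{m}G_j\tau^2=(1+o(1))(1-\eps)a_j\leq(1-\eps/2)a_j.
\]
So \eqref{eq:timing} holds with $\sigma=(\eps/2)\min_ja_j\asymp N^{-3/2}$, and we may decrease $\eta$ by a constant factor to ensure $\sigma\geq2\eta$. Given a large $L$, take $N\asymp L^{1/2}$ with $m+\lambda^{-1}\leq L$. Then $\delta_N-\eta>\rho$, and $E\asymp N^{2n-3}\asymp L^{n-3/2}$ by \eqref{eq:E}. Apply Proposition \ref{prop:chain}.
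\end{proof}

\subsection{Time-dependent potentials}

When the potential may change in time, the barrier can retreat in front of the plant. Each stage then requires a displacement of order $N^{-1/2}$ instead of $N^{-3/2}$.

\begin{prop} \label{prop:timedependent}
Let $\omega>0$, with $\omega>m\beta$ if $n=1$. Let $T>0$ and $\rho<\tfrac12e^{-\omega T}$. There is $c_0>0$ such that for all large $L$ and every feedback law on $\PP'_L$, some admissible $f$ satisfies
\[
|q_f(T)-q_\star|>\rho\qquad\text{or}\qquad\int_0^T|v_f|^2\,dt\geq c_0L^{2n-1}.
\]
\end{prop}

\begin{proof}
Now $h_+(t)\leq\omega/m$ for small $t$. Choose $\eps$ so that $\tfrac12e^{-(1+\eps)\omega T'}>\rho$. For large $N$ let
\[
\nu=2(1+\eps)\omega T'/N,\qquad D_j=\tfrac14(1-\nu)^j\quad(0\leq j\leq N).
\]
Set $\delta_j=(\nu D_j)^{1/2}$ for $j<N$ and $\delta_N=D_N^{1/2}$. Then $D_j=\sum_{i\geq j}\delta_i^2$, and $\delta_N\to\tfrac12e^{-(1+\eps)\omega T'}$ as $N\to\infty$. For $j<N$ define
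\begin{gather*}
\xi(s)=\bigl(1-N\min(s,\tau)/T'\bigr)^{1/2}\in[\eps^{1/2},1],\\
G_j(s)=\frac{(1+\eps)mD_j}{\delta_j\,\xi(s)},\qquad a_j(s)=\delta_j\bigl(1-(1-\eps/4)\xi(s)\bigr).
\end{gather*}
The piece of index $j$ and slope $G_j(s)$ has height $b_j(s)=G_j(s)\delta_j-mD_j>0$. Put
\[
\phi_j(s,\cdot)=(\ell_{j,b_j(s)})^\lambda,\qquad\hat\phi_j(s,\cdot)=\bigl(\max(\ell_{j,b_j(s)},\ell_{N,0})\bigr)^\lambda.
\]
Their gradients are jointly continuous, because the unique minimizer in the envelope depends continuously on $(s,y)$. Uniformly in $j<N$ and $s$, we have $D_j\asymp1$, $\delta_j\asymp N^{-1/2}$, $G_j\asymp N^{1/2}$, and
\[
b_j-G_ja_j=\bigl((1+\eps)(1-\eps/4)-1\bigr)mD_j\geq(\eps/2)mD_j.
\]
Thus \eqref{eq:gap} holds, with $\bar b=0$ and $\bar G=m\delta_N$, for suitable $\lambda\asymp N^{-1}$ and $\eta\asymp N^{-1/2}$. Since $b_0(0)=\eps mD_0$ and $D_0=1/4$, the bound in Lemma \ref{lemm:pieces}(1) for $j=s=0$ is at most $m/2$ once $\lambda m\leq1$. We therefore have a chain.

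For $s\leq\tau$ we have $\int_0^s\xi^{-1}\,ds'=(2T'/N)(1-\xi(s))$, so the left-hand side of \eqref{eq:timing} is at most
\[
\frac{\omega}{m}\int_0^sG_j\,ds'=\frac{\nu D_j}{\delta_j}(1-\xi(s))=a_j(s)-\frac{\eps}{4}\,\delta_j\,\xi(s).
\]
So \eqref{eq:timing} holds with $\sigma\asymp N^{-1/2}$, and again we may assume $\sigma\geq2\eta$. Given a large $L$, take $N\asymp L$ with $m+\lambda^{-1}\leq L$. Then $\delta_N-\eta>\rho$ and $E\asymp L^{2n-1}$ by \eqref{eq:E}. Apply Proposition \ref{prop:chain}.
\end{proof}

\section{Feedback laws} \label{sect:upper}

\subsection{Preliminaries}

By our assumptions on the plant,
\[
1/H(s)=s\bigl(p(s)+W(s)\bigr),
\]
where $p$ is a polynomial of degree $n-1$ with leading coefficient $1/\beta$, and $W$ is strictly proper with poles in the open left half-plane. Let $w$ be the impulse response of $W$. If $q^{(n)}\in L^2_\loc$ and $q^{(i)}(0)=0$ for $i<n$, then $q$ is the output of \eqref{eq:plant} for the input
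\begin{equation} \label{eq:inverse}
v=\nabla f(t,q)+p(\partial_t)\dot q+w*\dot q.
\end{equation}
To define a feedback law it thus suffices to generate such a path causally from the gradients measured along it. Integrating by parts,
\[
w*\dot q=w(0)(q-q_\star)+w(t)\,q_\star+\dot w*(q-q_\star).
\]
Since $w$ and $\dot w$ decay exponentially, the last term in \eqref{eq:inverse} is $O(1)$ in $L^2(0,\infty)$ whenever \eqref{eq:goal} holds. In the estimates below, $f$ is admissible.

We also need the following known Lyapunov function. For $\chi=e^{rt}$ it is the one in \cite[\S1.2]{Gan}. The choice $\chi=\sinh rt$ gives the continuous limit \cite{KY} of the optimal method of \cite{TD}.

\begin{lemm} \label{lemm:lyapunov}
Let $F$ be $2r^2$-strongly convex with Lipschitz gradient and minimizer $\bar q$, and let $g=F-F(\bar q)-r^2|\cdot-\bar q|^2$. Suppose that $\chi>0$, $\dot\chi\geq0$, and $\ddot\chi=r^2\chi$. Along solutions of $\ddot q+3(\dot\chi/\chi)\dot q+\nabla F(q)=0$, the function
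\[
V=\chi^2g(q)+\tfrac12|\chi\dot q+2\dot\chi(q-\bar q)|^2
\]
is nonincreasing. If $\chi=e^{rt}$, then
\begin{equation} \label{eq:decay}
|q(t)-\bar q|\leq\max\bigl(|q(0)-\bar q|,\ r^{-1}\sqrt{2V(0)}\bigr)\,e^{-rt}.
\end{equation}
\end{lemm}

\begin{proof}
By convexity, $0\leq g(q)\leq\langle\nabla g(q),q-\bar q\rangle$. The derivative of $\chi\dot q+2\dot\chi(q-\bar q)$ is $-\chi\nabla g(q)$, so
\[
\dot V=2\chi\dot\chi\bigl(g(q)-\langle\nabla g(q),q-\bar q\rangle\bigr)\leq0.
\]
If $\chi=e^{rt}$, the derivative of $e^{2rt}(q-\bar q)$ therefore has norm at most $e^{rt}\sqrt{2V(0)}$. Integrating gives \eqref{eq:decay}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:static}} \label{subsect:staticproof}

If $n=1$, let $\dot q=-k\nabla f(q)$ with $k=r/m$. Then $|q-q_\star|\leq e^{-rt}$ and $k\int|\nabla f(q)|^2\,dt\leq m/2$, so \eqref{eq:inverse} is bounded in $L^2$.

If $n=2$ and $2r^2\leq m\beta$, we may assume that equality holds. Let
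\[
\ddot q+3r\dot q+\beta\nabla f(q)=0.
\]
In Lemma \ref{lemm:lyapunov} with $F=\beta f$ and $\chi=e^{rt}$, we have $V(0)=\beta(f(0)-f(q_\star))+r^2|q_\star|^2\leq2r^2$. Hence $|q-q_\star|\leq2e^{-rt}$. The input is $v=(p(0)-3r/\beta)\dot q+w*\dot q$, and the energy identity gives $3r\int|\dot q|^2\,dt\leq\beta m/2$.

In all other cases, some $\omega\in(0,r)$ satisfies the hypotheses of Proposition \ref{prop:static}. Since $R(x)\geq e^{-x}/2$, we have $ce^{-rT}<R(\omega T)$ for some $T$. Taking $\rho=ce^{-rT}$ gives $J(r,L)\geq c_0L^{n-3/2}$.

It remains to prove the matching upper bound for $n\geq2$. We move the plant smoothly through the points at which Nesterov's method \cite[\S2.2]{Nes} evaluates the gradient, using half the usual step size. Let $\theta=(m/2L)^{1/2}$ and $x_0=z_0=0$, and define
\begin{gather*}
y_k=\frac{x_k+\theta z_k}{1+\theta},\qquad g_k=\nabla f(y_k),\\
x_{k+1}=y_k-\frac{\theta^2}{m}g_k,\qquad z_{k+1}=(1-\theta)z_k+\theta y_k-\frac{\theta}{m}g_k.
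\end{gather*}
Smoothness gives $f(x_{k+1})\leq f(y_k)-\frac{3\theta^2}{4m}|g_k|^2$. Since $\theta(z_k-y_k)=y_k-x_k$, convexity of the squared norm and strong convexity of $f$ give
\begin{align*}
\tfrac m2|z_{k+1}-q_\star|^2
&\leq\tfrac m2(1-\theta)|z_k-q_\star|^2+\tfrac m2\theta|y_k-q_\star|^2+\tfrac{\theta^2}{2m}|g_k|^2\\
&\qquad-(1-\theta)\langle g_k,y_k-x_k\rangle-\theta\langle g_k,y_k-q_\star\rangle\\
&\leq\tfrac m2(1-\theta)|z_k-q_\star|^2+\tfrac{\theta^2}{2m}|g_k|^2\\
&\qquad+(1-\theta)f(x_k)+\theta f(q_\star)-f(y_k).
\end{align*}
Thus $V_k=f(x_k)-f(q_\star)+(m/2)|z_k-q_\star|^2$ satisfies $V_{k+1}\leq(1-\theta)V_k-\frac{\theta^2}{4m}|g_k|^2$ and $V_0\leq m$. It follows that $x_k$, $y_k$, and $z_k$ are within $\sqrt2\,e^{-k\theta/2}$ of $q_\star$, and that
\begin{equation} \label{eq:gradients}
|g_k|\leq2m\theta^{-1}e^{-k\theta/2},\qquad\sum_k|g_k|^2\leq4m^2\theta^{-2}.
\end{equation}
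Let $u_k=y_k-y_{k-1}$ and $\pi_k=\theta(z_k-y_k)$, with the conventions $u_0=0$ and $g_{-1}=0$. Then
\[
u_k=\pi_k-\frac{\theta^2}{m}g_{k-1},\qquad\pi_{k+1}-\pi_k=-\theta\pi_k-\theta u_{k+1}-\frac{\theta^2}{m}g_k.
\]
The first identity shows that $|\pi_k|+|u_k|=O(\theta e^{-k\theta/2})$. Combining the two with \eqref{eq:gradients},
\begin{equation} \label{eq:second}
\sum_k|u_{k+1}-u_k|^2=O\Bigl(\theta^4\sum_k\bigl(|g_k|^2+e^{-k\theta}\bigr)\Bigr)=O(\theta^2).
\end{equation}

Fix a smooth function $\zeta$ on $[0,1]$ with $\zeta(s)=0$ near $0$ and $\zeta(s)=s$ near $1$. Set $\Delta=\theta/(2r)$, and define
\[
q((k+s)\Delta)=y_k+su_k+\zeta(s)(u_{k+1}-u_k),\qquad0\leq s\leq1.
\]
This path is smooth and vanishes near $t=0$. It is generated causally, because $q(k\Delta)=y_k$, so $g_k$ and hence $u_{k+1}$ are known at time $k\Delta$. For large $L$,
\[
|q(t)-q_\star|\leq(\sqrt2+O(\theta))e^{-rt}\leq2e^{-rt}.
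\]
Moreover $\int|\dot q|^2\,dt=O(\Delta^{-1}\sum|u_k|^2)=O(1)$, and by \eqref{eq:second},
\[
\int_0^\infty|q^{(i)}|^2\,dt=O(\Delta^{1-2i}\theta^2)=O(L^{i-3/2}),\qquad2\leq i\leq n.
\]

Finally, we estimate the force between the sampling times. The point $q((k+s)\Delta)$ differs from $y_k+su_{k+1}$ by $(\zeta(s)-s)(u_{k+1}-u_k)$. Since $\langle\nabla f(y_k+su_{k+1}),u_{k+1}\rangle$ is nondecreasing in $s$,
\begin{align*}
|\nabla f(y_k+su_{k+1})-g_k|^2&\leq Ls\langle\nabla f(y_k+su_{k+1})-g_k,u_{k+1}\rangle\\
&\leq L\langle g_{k+1}-g_k,u_{k+1}\rangle.
\end{align*}
Summing by parts and using \eqref{eq:gradients} and \eqref{eq:second},
\[
\sum_k\langle g_{k+1}-g_k,u_{k+1}\rangle=-\sum_k\langle g_k,u_{k+1}-u_k\rangle=O(1).
\]
Therefore $\int|\nabla f(q)|^2\,dt=O(\Delta(\theta^{-2}+L+L^2\theta^2))=O(L^{1/2})$. By \eqref{eq:inverse}, the energy is $O(L^{n-3/2})$. \qed

\subsection{Proof of Theorem \ref{theo:timedependent}}

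If $n=1$, let $\dot q=-k\nabla f(t,q)$ with $k\geq r/m$. Then $|q-q_\star|\leq e^{-rt}$ and $v=(1-k/\beta)\nabla f+w*\dot q$. When $r\leq m\beta$ we take $k=\beta$, and the energy is bounded. In general it is $O(L)$, because
\[
\int_0^\infty|\nabla f|^2\,dt\leq L\int_0^\infty\langle\nabla f,q-q_\star\rangle\,dt\leq\frac{L}{2k}.
\]

If $n\geq2$, let $\Delta=m/(4rL)$, $y_0=0$, and $y_{k+1}=y_k-L^{-1}\nabla f(k\Delta,y_k)$. Expanding the square gives
\[
|y_{k+1}-q_\star|^2\leq\Bigl(1-\frac{m}{2L}\Bigr)|y_k-q_\star|^2-\tfrac12|y_{k+1}-y_k|^2.
\]
Hence $|y_k-q_\star|\leq e^{-rk\Delta}$ and $\sum|y_{k+1}-y_k|^2\leq2$. Define $q((k+s)\Delta)=y_k+\zeta(s)(y_{k+1}-y_k)$, where now $\zeta:[0,1]\to[0,1]$ is smooth, vanishes near $0$, and equals $1$ near $1$. Then $|q-q_\star|\leq e^{1/4}e^{-rt}$, and $\int|q^{(i)}|^2\,dt=O(L^{2i-1})$ for $1\leq i\leq n$. Also $\int|\nabla f|^2\,dt=O(L^2)$. By \eqref{eq:inverse}, the energy is $O(L^{2n-1})$.

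Unless $n=1$ and $r\leq m\beta$, some $\omega\in(0,r)$ satisfies the hypotheses of Proposition \ref{prop:timedependent}. Choosing $T$ with $\rho=ce^{-rT}<\tfrac12e^{-\omega T}$ gives the lower bound. \qed

\subsection{Proof of Theorem \ref{theo:horizon}}

Let $r_0=\sqrt{m/2}$. If $0<\rho<\rho_\star$, the lower bound is Proposition \ref{prop:static} with $\omega$ slightly larger than $r_0$. The upper bound follows from \S\ref{subsect:staticproof} by choosing $r$ with $2e^{-rT}\leq\rho$.

Now let $\rho>\rho_\star$, and choose $T_1\in(0,T)$ with $R(r_0T_1)<\rho$. On $[0,T_1]$ apply the friction
\[
v=-3(\dot\chi/\chi)\dot q,\qquad\chi(t)=\cosh r_0t+2^{-1/2}\sinh r_0t.
\]
In Lemma \ref{lemm:lyapunov} with $F=f$, we have $V(0)=f(0)-f(q_\star)\leq r_0^2$ and $2\dot\chi^2=r_0^2/R(r_0t)^2$. Therefore the point $z=q+\chi\dot q/(2\dot\chi)$, evaluated at time $T_1$, satisfies
\[
|z-q_\star|\leq R(r_0T_1)\leq1.
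\]
Since the mechanical energy decreases, also $|q-q_\star|\leq1$ and $|\dot q|^2\leq m$ on $[0,T_1]$.

On $[T_1,T]$ attach a damped spring to $z$:
\[
v=-K(q-z)-3r_1\dot q,\qquad2r_1^2=m+K,
\]
where $K>0$, and set $v=0$ afterwards. The minimizer $\bar q$ of $F=f+(K/2)|\cdot-z|^2$ satisfies $\nabla f(\bar q)=K(z-\bar q)$. Hence $\langle z-\bar q,\bar q-q_\star\rangle\geq0$, and so $|\bar q-q_\star|\leq|z-q_\star|$. At time $T_1$ we have $|q-\bar q|\leq2$ and $F(q)-F(\bar q)\leq m/2+2K$. Applying \eqref{eq:decay} from time $T_1$, the initial value of $V$ is thus at most an absolute constant times $r_1^2$. Consequently
\[
|q(T)-q_\star|\leq R(r_0T_1)+c_1e^{-r_1(T-T_1)}
\]
for an absolute constant $c_1$. Fix $K$ so large that the right-hand side is at most $\rho$. By Lemma \ref{lemm:lyapunov}, the functions $q$ and $\dot q$, and hence $v$, are bounded on $[0,T]$ independently of $f$ and $L$. \qed

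\subsection{Hessian damping}

We conclude by showing that for the point mass, the optimal order $L^{1/2}$ is also attained by Hessian damping \cite{AABR,Gan}, provided $c\geq4$. Let $r>\sqrt{m/2}$ and $\tau=L^{-1/2}$, and generate $q$ by
\[
\dot q=2r(z-q)-\tau\nabla f(q),\qquad\dot z=r(q-z)-(r/m)\nabla f(q),
\]
with $q(0)=0$ and $z(0)=\tau\nabla f(0)/(2r)$. Then $\dot q(0)=0$, and eliminating $z$ gives
\begin{equation} \label{eq:hessian}
\ddot q+3r\dot q+\tau\tfrac{d}{dt}\nabla f(q)+\Lambda\nabla f(q)=0,\qquad\Lambda=2r^2/m+r\tau.
\end{equation}
Let $g=f-f(q_\star)-(m/2)|\cdot-q_\star|^2$ and $V=g(q)+m|z-q_\star|^2$. Then
\begin{align*}
\dot V&=-2r\langle\nabla g,q-q_\star\rangle-2rm|z-q_\star|^2-\tau\langle\nabla g,\nabla f\rangle\\
&\leq-2rV-\tau|\nabla g|^2.
\end{align*}
Since $|\nabla f(0)|^2\leq mL$, we have $|z(0)|\leq2^{-1/2}$ and $V(0)\leq4m$. Thus $|z-q_\star|\leq2e^{-rt}$. From $\frac{d}{dt}|q-q_\star|\leq2r(|z-q_\star|-|q-q_\star|)$ we obtain $|q-q_\star|\leq4e^{-rt}$, and then $\int|\nabla f|^2\,dt=O(\tau^{-1})$. Pairing \eqref{eq:hessian} with $\dot q$ gives
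\[
\int_0^\infty\Bigl(3r|\dot q|^2+\frac{\tau}{L}\bigl|\tfrac{d}{dt}\nabla f(q)\bigr|^2\Bigr)dt\leq\frac{\Lambda m}{2}.
\]
The input $v=\ddot q+\nabla f(q)$ therefore has energy $O(\tau^{-1}+\tau L)=O(L^{1/2})$.

\end{document}
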